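# The exact limit of nonconvex sparse regularization in the replica symmetric phase for Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse representation of Gaussian data in an independent overcomplete Gaussian basis by regularized least squares, in the proportional limit. Sakata and Xu found that the SCAD penalty improves on the LASSO within its replica symmetric (RS) phase. We determine how much any other regularization can gain. We call a data-independent regularization RS if its minimizer has bounded mean square and all near-minimizers lie close to it. No separability, symmetry, convexity or continuity is assumed. For this class we obtain the exact infimum of the representation error of the minimizer at every density of nonzero components below the compression ratio. The infimum is approached by an explicit concave penalty built from a Hermite function, together with a term that depends only on the norm of the coefficients. Approximate message passing finds the corresponding minimizer. At equal sparsity, the gain over the LASSO is always less than a factor of four, and the constant four is sharp.

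## 1. Introduction

The LASSO [2] selects variables at the cost of shrinking the coefficients that it keeps. Nonconvex penalties such as SCAD [3] and MCP [4] reduce the shrinkage, but they may create many competing minima. Sakata and Xu [1] studied this trade-off for the representation of a Gaussian vector in an overcomplete Gaussian basis. Using approximate message passing (AMP) and the replica method, they located a replica symmetric (RS) phase of SCAD, bounded by the de Almeida–Thouless (AT) line [5]. Within this phase the error falls below that of the LASSO, and it is smallest on the boundary.

Their error curves remain above the limit for exhaustive search [6]. SCAD has only two parameters, so one may hope that a better penalty, perhaps one that couples all the coordinates, would close the gap while keeping a single valley. We show that this is impossible in general, and we find the best curve that can be reached.

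### 1.1. Hermite thresholding

Let $\alpha\in(0,1)$ be the compression ratio, $\rho\in(0,\alpha)$ the density of nonzero components, and $\kappa=\rho/\alpha$. Throughout, $Z$ is standard normal and $\theta>0$ is defined by $\mathbb P(|Z|>\theta)=\rho$. For a Lipschitz thresholding function $f$, put

$$
B=\frac{\mathbb E f'(Z)}{\alpha}=\frac{\mathbb E[Zf(Z)]}{\alpha},\qquad S=\frac{\mathbb E f(Z)^2}{\alpha},\qquad \Lambda=\frac{\mathbb E f'(Z)^2}{\alpha}. \tag{1}
$$

After rescaling, the fixed point equations of density evolution in [1] read

$$
b=1-B,\qquad \tau^{-2}=1-S,\qquad \mathrm{err}=b^2\tau^2, \tag{2}
$$

and AT stability reads $\Lambda\le1$. In the notation of [1], $b=1/(1+\chi)$, $\tau^2=1+Q$ and $f(z)=f_a(1/b,\tau z)/\tau$.

For $\nu>0$, define a Hermite function of negative order and a thresholding function by

$$
U_\nu(z)=\int_0^\infty t^{\nu-1}e^{-zt-t^2/2}\,dt,\qquad
f_\nu(z)=\operatorname{sign}(z)\left(|z|-\theta\,\frac{U_\nu(|z|)}{U_\nu(\theta)}\right)\mathbf 1_{\{|z|>\theta\}}. \tag{3}
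$$

This function is continuous and sparse, and its bias decays like $|z|^{-\nu}$. We write $f_0$ for soft thresholding at $\theta$, and $B_\nu,S_\nu,\Lambda_\nu$ for the quantities (1) of $f_\nu$. We shall prove that the limit of the RS phase is

$$
\mathcal E_*(\alpha,\rho)=\sup_{\nu>0}\ \frac{\nu}{1+\nu}\,(1-B_\nu). \tag{4}
$$

### 1.2. Overview of earlier work

Optimizing a thresholding function and reading off its penalty is an established idea. It was used for minimax compressed sensing in [7], and thresholding operators were optimized for worst-case iterative algorithms in [8]. Limits over broad classes of *convex* penalties are known for signal estimation with Gaussian designs [9] and rotationally invariant designs [10].

For nonconvex problems, the closest result is that of Vilucchio et al. [11]. They prove the RS formula for separable, weakly convex objectives under the AT condition, by matching Gordon's lower bound with AMP. Montanari and Saeed [12] give sufficient conditions for a trivial landscape. These results analyse a given objective. Our question needs a converse that is valid for every regularization, including those for which no replica formula is available.

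Several of our tools come from elsewhere. Our definition of replica symmetry is Aldous's asymptotic essential uniqueness [13]; see [14] for its relation to chaos. Necessity of the AT condition in the Sherrington–Kirkpatrick model is due to Toninelli [15]. Chatterjee [16] used Stein's method for the local fields of spin glasses, and we also use Stein's exchangeable pairs [17]. Our construction follows the strategy of [11], with the Gaussian comparison applied after conditioning on AMP, as in [18].

### 1.3. Main contributions

All results concern the Gaussian model and the definition of RS given in Section 2.

- Every RS regularization whose minimizer has density at most $\rho$ has representation error at least $\mathcal E_*(\alpha,\rho)$ (Section 3). The proof derives cavity equations and an AT inequality from the single-valley property, without using the form of the regularization.
- The bound is exact. It is approached by the penalty associated with $f_\nu$, plus a radial term, as $\nu$ increases to the AT boundary (Section 4).
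- The ratio of the LASSO error to $\mathcal E_*$ is at most $(1+\sqrt\kappa)^2<4$. It tends to $(1+\sqrt\kappa)^2$ as $\alpha\to0$, and to $4$ as $\kappa\to1$. In the first limit, the stable fixed points of SCAD gain nothing over the LASSO (Section 5).

## 2. Problem settings

Let $y\in\mathbb R^M$ and $A\in\mathbb R^{M\times N}$ be independent, with i.i.d. entries of laws $\mathcal N(0,1)$ and $\mathcal N(0,1/M)$. A general data variance $\sigma_y^2$ multiplies all errors by $\sigma_y^2$. We take $N\to\infty$ with $M/N\to\alpha$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $|x|_0$ for the number of nonzero components. "With high probability" (w.h.p.) means on an event whose probability tends to one.

A *regularization* is any sequence of deterministic functions $J=J_N:\mathbb R^N\to\mathbb R\cup\{+\infty\}$. The energy and the representation error of an estimate $\hat x$ are

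$$
H(x)=\tfrac12|y-Ax|^2+J(x),\qquad \mathrm{err}=\frac1M|y-A\hat x|^2 .
$$

**Definition.** The regularization is *RS*, with measurable minimizer $\hat x=\hat x(y,A)$, if the following conditions hold.

- **(R1)** For some constant $K$, w.h.p. $\hat x$ minimizes $H$, $H(\hat x)$ is finite, and $|\hat x|^2\le KM$.
- **(R2)** For every $\delta>0$ there is $\varepsilon>0$ such that, w.h.p., every $x$ with $H(x)\le H(\hat x)+\varepsilon M$ satisfies $|x-\hat x|\le\delta\sqrt M$.

Condition (R1) says that the order parameter $Q$ is finite. Condition (R2) says that low-energy replicas coincide macroscopically. We say that $\hat x$ has *density at most* $\rho$ if $|\hat x|_0\le\rho'N$ w.h.p. for every $\rho'>\rho$. As in [1], the error is that of the minimizer itself, without a subsequent refit.

## 3. Lower bound for arbitrary regularization

### 3.1. de Almeida–Thouless condition without separability

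For a general $J$, a component $X$ of the minimizer need not be a function of its own cavity field $Z$. The following substitute for (2) and the AT condition is derived in Appendix A. Subscripts on $\varphi$ denote partial derivatives.

**Proposition 1.** *Let $J$ be RS, with a minimizer of density at most $\rho<\alpha$. Every subsequence of $N$ has a further subsequence along which $\mathrm{err}\to b^2\tau^2$ in probability, for some $b\in(0,1]$ and $\tau\ge1$ with the following property. There is a pair $(X,Z)$, with $Z$ standard normal, such that*

$$
\mathbb P(X\ne0)\le\rho,\qquad \mathbb E[XZ]=\alpha(1-b),\qquad \mathbb E X^2\le\alpha(1-\tau^{-2}), \tag{5}
$$

*and, for every bounded $C^2$ function $\varphi(x,z)$ with bounded first and second derivatives,*

$$
\mathbb E\big[Z\varphi(X,Z)-\varphi_z(X,Z)\big]\le\sqrt{\alpha\,\mathbb E\,\varphi_x(X,Z)^2}. \tag{6}
$$

If $X=f(Z)$ with $f$ Lipschitz, the left side of (6) is $\mathbb E[f'\varphi_x]$. In that case (6) follows from $\Lambda\le1$ by Cauchy–Schwarz.

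### 3.2. The single-body problem

We first collect some properties of (3). Fix $\nu>0$ and put $U=U_\nu$, $\ell=-U'/U$ and $p(z)=1+z\ell(z)$. Integration by parts in $t$ gives $U''-zU'=\nu U$. Hence

$$
\ell'=\ell^2+z\ell-\nu,\qquad p=1+\nu-U''/U. \tag{7}
$$

The functions $\ell$ and $U''/U$ are the first two moments of the density proportional to $t^{\nu-1}e^{-zt-t^2/2}$. Their derivatives are $-\operatorname{Var}(t)$ and $-\operatorname{Cov}(t,t^2)$, which are negative and bounded for $z\ge0$. Thus, on $[0,\infty)$, $\ell$ is positive and decreasing, $p$ is increasing with $1\le p\le1+\nu$, and both are Lipschitz.

For $z>\theta$ we have

$$
f_\nu'=1+\ell\,(z-f_\nu)\in[1,1+\nu],\qquad -f_\nu''+zf_\nu'+\nu f_\nu=(1+\nu)z. \tag{8}
$$

Multiply the second equation by $f_\nu$, or by $f_0$, and integrate against the Gaussian density. Both multipliers vanish at $\theta$, so

$$
\Lambda_\nu+\nu S_\nu=(1+\nu)B_\nu,\qquad B_\nu+\frac\nu\alpha\,\mathbb E[f_\nu f_0]=(1+\nu)\kappa. \tag{9}
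$$

**Lemma 1.** *If $Z$ is standard normal and $(X,Z,b,\tau)$ satisfies (5) and (6), then $b^2\tau^2\ge\mathcal E_*(\alpha,\rho)$.*

*Proof.* We use a calibration, as in the classical calculus of variations. For small $\varepsilon>0$ set

$$
L(z)=\operatorname{sign}(z)\min\{|z|/\varepsilon,\ \ell(|z|)\},\qquad \Phi(x,z)=(1+zL)\,x-\tfrac12Lx^2,
$$

and let $\mathcal R=L'-L^2-zL+\nu$. Expanding both sides verifies the identity

$$
2(1+\nu)xz-\nu x^2=2(z\Phi-\Phi_z)-\Phi_x^2+(1+zL)^2+\mathcal R\,(2xz-x^2). \tag{10}
$$

By (7), $\mathcal R$ vanishes outside an interval contained in $\{|z|\le\varepsilon\ell(0)\}$. On that interval, $0\le\mathcal R\le\varepsilon^{-1}+\nu$ when $\varepsilon$ is small. The last term of (10) is therefore at most $\mathcal Rz^2=O(\varepsilon)$, uniformly in $x$ and $z$.

Inequality (6) implies $2\mathbb E[Z\varphi-\varphi_z]-\mathbb E\varphi_x^2\le\alpha$. Let $\pi_R$ be smooth and odd, with $0\le\pi_R'\le1$, with $\pi_R'=1$ for $2/R\le|x|\le R$, and with $\pi_R'=0$ for $|x|\le1/R$ and $|x|\ge2R$. Apply the inequality to $\varphi=\Phi(\pi_R(x),z)$. This is justified by mollification in $z$, since $L$ and $zL$ are bounded and Lipschitz and $Z$ has a density. As $R\to\infty$, dominated convergence gives

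$$
2\,\mathbb E[Z\Phi-\Phi_z]-\mathbb E[\Phi_x^2;\,X\ne0]\le\alpha .
$$

Now integrate (10) over $\{X\ne0\}$ and let $\varepsilon\to0$. Both $\Phi$ and $\Phi_z$ vanish at $x=0$, and $1\le1+zL\le p(|z|)$. Hence

$$
2(1+\nu)\mathbb E[XZ]-\nu\mathbb EX^2\le\alpha+\mathbb E[p(|Z|)^2;\,X\ne0]\le\alpha+\mathbb E[p(|Z|)^2;\,|Z|>\theta]. \tag{11}
$$

The last step uses the monotonicity of $p$ and $\mathbb P(X\ne0)\le\rho$.

To evaluate the last expectation, integrate (10) over $\{|Z|>\theta\}$ with $x=f_\nu(Z)$ and $\varepsilon\ell(0)<\theta$. There $\Phi_x=f_\nu'$ by (8). Gaussian integration by parts then gives $\mathbb E[Z\Phi-\Phi_z]=\alpha\Lambda_\nu$. Using (9),

$$
\mathbb E[p(|Z|)^2;\,|Z|>\theta]=\alpha\{2(1+\nu)B_\nu-\nu S_\nu-\Lambda_\nu\}=\alpha(1+\nu)B_\nu .
$$

Substituting this and (5) into (11), we obtain

$$
(1+\nu)(1-B_\nu)\le2(1+\nu)b-\frac{\nu}{\tau^2}\le\frac{(1+\nu)^2}{\nu}\,b^2\tau^2 .
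$$

This holds for every $\nu>0$. ∎

Proposition 1 and Lemma 1, applied along subsequences, prove the lower bound.

**Theorem 1.** *Let $0<\rho<\alpha<1$. For every RS regularization whose minimizer has density at most $\rho$, and every $\varepsilon>0$, w.h.p.*

$$
\mathrm{err}\ge\mathcal E_*(\alpha,\rho)-\varepsilon .
$$

Lemma 1 also applies directly to any AT-stable fixed point (2) of density at most $\rho$. The bound therefore covers the errors predicted in [1], independently of our definition of RS.

## 4. Approximate message passing and the optimal regularization

Let $f$ be odd and Lipschitz. Suppose that it vanishes on $[0,\theta]$, is strictly increasing and unbounded on $[\theta,\infty)$, and satisfies $f(z)\le z$ there. Suppose also that $\Lambda<1$. Then $S\le B\le\sqrt{\kappa\Lambda}<1$, so (2) defines $b$ and $\tau$. Put $\eta(z)=\tau f(z/\tau)$ and

$$
j(x)=b\int_0^{|x|}\big(\eta^{-1}(w)-w\big)\,dw,\qquad
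J(x)=\sum_{i=1}^Nj(x_i)+M\Big(\sqrt{1+|x|^2/M}-\tau\Big)^2. \tag{12}
$$

Then $\eta(z)$ minimizes $\frac b2(x-z)^2+j(x)$. The radial term excludes minima of a different norm. Its value and gradient vanish at the predicted norm, and it does not enter the algorithm.

Start from $z^0\sim\mathcal N(0,\tau^2I)$, independent of the data, and from $r^{-1}=0$. AMP is the iteration

$$
x^n=\eta(z^n),\qquad r^n=y-Ax^n+Br^{n-1},\qquad z^{n+1}=x^n+A^{\mathsf T}r^n. \tag{13}
$$

**Proposition 2.** *Under these assumptions on $f$, the regularization (12) is RS. In probability, $|\hat x|_0/N\to\rho$ and $\mathrm{err}\to(1-B)^2/(1-S)$. There is a constant $K_1$ such that, for each fixed $n$, w.h.p. $|x^n-\hat x|^2\le K_1\Lambda^nM$.*

The proof is in Appendix B. If $f$ is the continuous SCAD rule at a fixed point with $\Lambda<1$, then $j$ is the SCAD penalty. Thus, up to the radial term, our definition includes the interior of the RS phase of [1].

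For $f=f_\nu$ and $z>\theta$, (12) gives

$$
j'\big(\tau f_\nu(z)\big)=b\tau\theta\,\frac{U_\nu(z)}{U_\nu(\theta)} .
$$

This penalty is increasing and concave on $(0,\infty)$. Its slope is $b\tau\theta$ at the origin and decays like $x^{-\nu}$. Unlike SCAD, it has neither a linear part nor a flat part.

**Theorem 2.** *Let $0<\rho<\alpha<1$. There is a smallest $\nu_*>0$ with $\Lambda_{\nu_*}=1$, and it attains the supremum in (4). For $0<\nu<\nu_*$, the regularization (12) built from $f_\nu$ is RS and has density $\rho$. Its limiting error tends to $\mathcal E_*(\alpha,\rho)$ as $\nu\uparrow\nu_*$.*

*Proof.* By (8), the quantities (1) are continuous in $\nu$, and $\Lambda_\nu\le(1+\nu)^2\kappa<1$ for small $\nu$.

As $\nu\to\infty$, the mass of the density proportional to $t^{\nu-1}e^{-\theta t-t^2/2}$ escapes to infinity. Hence $U_\nu(\theta+h)/U_\nu(\theta)\to0$ for every $h>0$, and

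$$
\liminf_{\nu\to\infty}\int_\theta^{\theta+h}f_\nu'(z)^2\,dz\ge\theta^2/h .
$$

Since $h$ is arbitrary, $\Lambda_\nu\to\infty$. Thus $\nu_*$ exists, and Proposition 2 applies for $\nu<\nu_*$.

At $\nu=\nu_*$ we have $B_\nu\le\sqrt\kappa<1$, and (9) gives $1-S_\nu=(1+\nu)(1-B_\nu)/\nu$. The errors therefore converge to $\nu_*(1-B_{\nu_*})/(1+\nu_*)$. This number is at most $\mathcal E_*$ by (4), and at least $\mathcal E_*$ by Theorem 1. ∎

Sakata and Xu observed that SCAD performs best at the edge of its RS phase. Theorem 2 shows that the optimum over all RS regularizations also lies on the AT boundary.

## 5. Representation error of the LASSO and SCAD

The limiting error of the LASSO at density $\rho$ is (2) with $f=f_0$ [1, 6, 20]:

$$
\mathcal E_1=\frac{(1-\kappa)^2}{1-S_0}.
$$

Here $S_0<\mathbb E[Zf_0(Z)]/\alpha=\kappa$.

**Theorem 3.** *For $0<\rho<\alpha<1$,*

$$
\Big(\sqrt{1-S_0}-\sqrt{\kappa-S_0}\Big)^2\le\mathcal E_*\le\frac{(1-\sqrt\kappa)^2}{1-S_0/\kappa},
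\qquad
\frac{\mathcal E_1}{\mathcal E_*}\le(1+\sqrt\kappa)^2<4. \tag{14}
$$

*Moreover, the following limits hold.*

1. *As $\kappa\to1$ at fixed $\alpha$, $\mathcal E_1/\mathcal E_*\to4$.*
2. *As $\alpha\to0$ at fixed $\kappa$, $\mathcal E_*\to(1-\sqrt\kappa)^2$ and $\mathcal E_1\to(1-\kappa)^2$.*
3. *In the latter limit, the error (2) of any SCAD fixed point with continuous thresholding, density $\rho$ and $\Lambda\le1$ tends to $(1-\kappa)^2$.*

*Proof.* Since $f_\nu f_0\ge f_0^2$, (9) gives $B_\nu\le\kappa+\nu(\kappa-S_0)$. Insert this into (4) with $1+\nu=\sqrt{(1-S_0)/(\kappa-S_0)}$ to obtain the lower bound in (14). It follows that

$$
\frac{\mathcal E_1}{\mathcal E_*}\le\left(1+\sqrt{\frac{\kappa-S_0}{1-S_0}}\right)^2\le(1+\sqrt\kappa)^2 .
$$

For the upper bound, apply Lemma 1 to $X=f_0(Z)/\sqrt\kappa$. This variable has $\Lambda=1$, $b=1-\sqrt\kappa$ and $\tau^{-2}=1-S_0/\kappa$. In particular,

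$$
\frac{\mathcal E_1}{\mathcal E_*}\ge(1+\sqrt\kappa)^2\,\frac{1-S_0/\kappa}{1-S_0}.
$$

As $\kappa\to1$ at fixed $\alpha<1$, the threshold $\theta$ has a positive limit, so $S_0$ has a limit below one. This proves the first limit. As $\alpha\to0$, we have $\theta\to\infty$ and $S_0\le2\kappa/\theta^2\to0$, which proves the second.

The SCAD rule satisfies $|f(z)|\le|z|$ and equals $f_0$ for $|z|\le(1+b)\theta$ [1, Section 3.3]. Stability gives $b\ge1-\sqrt\kappa$. Hence $f=f_0$ outside $T=\{|Z|>(2-\sqrt\kappa)\theta\}$, and

$$
|B-\kappa|\le\sqrt{\mathbb P(T)/\alpha}+\mathbb P(T)/\alpha,\qquad S\le S_0+\mathbb E[Z^2;T]/\alpha .
$$

Both right sides tend to zero, because $\alpha=\mathbb P(|Z|>\theta)/\kappa$ and $2-\sqrt\kappa>1$. ∎

For example, at $\alpha=\kappa=1/2$ the LASSO has error about $0.318$, while (14) places $\mathcal E_*$ between $0.123$ and $0.151$.

Unrestricted sparse representation can do much better. Put $x_i=c\operatorname{sign}(A^{\mathsf T}y)_i$ on the $\lfloor\rho N\rfloor$ largest values of $|(A^{\mathsf T}y)_i|$, and $x_i=0$ elsewhere. Choose $c$ so that the projection of $Ax$ on $y$ equals $y$. Then $c\le(1+o(1))/(\kappa\theta)$. The part of $A$ orthogonal to $y$ is independent of this selection, so the error is at most $1/(\kappa\theta^2)+o(1)$. This tends to zero with $\alpha$, whereas $\mathcal E_*\ge(1-\sqrt\kappa)^2$ for every $\alpha$.

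## 6. Conclusion and discussion

For Gaussian data and bases, we determined the best trade-off between sparsity and representation error that a regularization with a single valley can achieve. Hermite thresholding approaches it at the AT boundary, and no coupling of the coordinates improves on it. Reducing the LASSO error by a factor of four or more requires leaving the RS phase, or using an estimator that is not the minimizer of one fixed regularized problem. Refitting and greedy selection are examples of the latter.

Two questions remain open. We have not shown that the radial term in (12) can be removed without creating a distant global minimum. The lower bound also relies on Gaussian integration by parts, and its analogue for correlated bases would need a different argument.

## Appendix A. Derivation of Proposition 1

We compare the minimizers for two slightly different samples. Integration by parts shows that their cavity fields form a Gaussian autoregressive pair. Condition (R2) forces the correlation of this pair to approach one, which yields (6).

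An event is *overwhelming* if its complement has exponentially small probability in $M$. An example is

$$
\Omega=\{\|A\|\le2+\alpha^{-1/2},\ |y|^2\le2M\}.
$$

All quantities below are polynomially bounded in $M$, $\|A\|$ and $|y|$. We may therefore ignore complements of overwhelming events in expectations.

### Stage 1: Reduction to a Gibbs measure

Partition the ball $|x|^2\le KM$ into $e^{O(M\log M)}$ cells of diameter at most one. By (R1), $J$ is bounded below on the ball for large $N$. In each cell where $J\not\equiv+\infty$, choose a point at which $J$ is within one of its infimum over the cell. These points form a deterministic set $\mathcal X$. On $\Omega$ and under (R1),

$$
\min_{\mathcal X}H\le H(\hat x)+O(\sqrt M).
$$

Let $\langle\cdot\rangle$ be the Gibbs average on $\mathcal X$ with weights $e^{-\beta H}$, where $\beta=M$. Write $[u,v]=\mathbb E[u\cdot v]/M$, and define

$$
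m=\langle x\rangle,\quad d=x-m,\quad C=\beta\langle dd^{\mathsf T}\rangle,\quad r=y-Am,
$$

$$
b_N=[y,r],\qquad \xi=A^{\mathsf T}r+b_Nm,\qquad P=b_NI-A^{\mathsf T}A .
$$

The numbers $b_N$ are bounded. The vector $\xi$ is the cavity field.

Let the entries of $y$ and $A$ evolve as independent stationary Ornstein–Uhlenbeck processes, with correlation $t_{ss'}=e^{-|s-s'|}$. A superscript denotes time, and no superscript means time zero. Each formula involves finitely many fixed times.

**Lemma 2.** *For every $\delta>0$:*

- *(a) With overwhelming probability, $\beta\langle|d|^3\rangle\le\delta\sqrt M\operatorname{tr}C+1$.*
- *(b) If $|s|$ is small enough, then with overwhelming probability each of $y,m,r,\xi$ changes by at most $\delta\sqrt M$ between times $0$ and $s$.*
- *(c) Let $u,v$ be obtained by applying fixed Lipschitz functions coordinatewise to $(y^s,r^s)_s$, or to $(m^s,\xi^s)_s$. With overwhelming probability, $|u\cdot v/M-[u,v]|\le\delta$.*
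- *(d) W.h.p., $|m-\hat x|\le\delta\sqrt M$.*

*Proof.* It suffices to obtain $O(\delta)$ in place of $\delta$. Give the data $\mathcal D=(y,A)$ the distance $\|A-A'\|+|y-y'|/\sqrt M$. By Gaussian concentration, a neighbourhood of fixed radius of any set of probability at least $1/4$ is overwhelming. This also holds jointly for finitely many times.

Let $\mathcal U\subset\Omega$ be an event of probability tending to one on which (R1) and (R2) hold with $\delta,\varepsilon$. Moving from $\mathcal D_0\in\Omega$ by a distance $\varrho\le1$ changes $H$ by $O(\varrho M)$, uniformly on $\mathcal X$. Choose $\varrho<\delta$ small compared with $\varepsilon$.

Consider data within $2\varrho$ of some $\mathcal D_0\in\mathcal U$. Every point of $\mathcal X$ farther than $\delta\sqrt M$ from $\hat x(\mathcal D_0)$ then has energy at least $\varepsilon M/3$ above the minimum on $\mathcal X$. The total Gibbs mass of these points is at most $|\mathcal X|e^{-\beta\varepsilon M/3}\le e^{-M}$.

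This proves (d). It also proves (a), because the $\varrho$-neighbourhood of $\mathcal U$ is overwhelming. From any point of that neighbourhood, a further move of length $\varrho$ changes $y,m,r,\xi$ by $O(\delta\sqrt M)$. This gives (b), since the data at times $0$ and $s$ are at distance $O(\sqrt{|s|})$ with overwhelming probability.

For (c), consider the event that $u\cdot v/M$ is at most its median and all the samples lie in $\mathcal U$. Its $\varrho$-neighbourhood is overwhelming, and there $u\cdot v/M$ exceeds the median by at most $O(\delta)$. The lower tail is treated in the same way. The median can then be replaced by the mean. ∎

Fix $\rho'\in(\rho,\alpha)$. The squared distance of $y$ from the span of $\lfloor\rho'N\rfloor$ given columns has law $\chi^2_k$, with $k=M-\lfloor\rho'N\rfloor$. We have $\mathbb P(\chi_k^2\le ck)\le(ec)^{k/2}$ for $c<1$. A union bound over at most $2^N$ supports shows that w.h.p. $\mathrm{err}$ exceeds a positive constant.

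Pass to a subsequence along which $b_N\to b$ and, for all rational $s\ge0$,

$$
[r,r^{-s}]\to q_s,\qquad [m,m^{-s}]\to Q_s .
$$

We also require weak convergence of the law of $(m_i,\xi_i,m_i^{-s},\xi_i^{-s})$, with $i$ uniform. By Lemma 2(c,d), $\mathrm{err}\to q_0$ in probability. Hence $q_0>0$.

### Stage 2: Gaussian integration by parts

Differentiation of the Gibbs average gives $\partial m/\partial y=CA^{\mathsf T}$. Integrating by parts in $y$,

$$
b_N=1-\mathbb E\operatorname{tr}(ACA^{\mathsf T})/M, \tag{A.1}
$$

so $\mathbb E\operatorname{tr}(ACA^{\mathsf T})=O(M)$.

For $u\in\mathbb R^M$, let $\nabla_uv$ be the matrix whose $i$-th column is $\sum_\mu u_\mu\,\partial v/\partial A_{\mu i}$. Since $\partial H/\partial A_{\mu i}=-(r-Ad)_\mu(m+d)_i$, we have

$$
\begin{aligned}
\nabla_um&=(u\cdot r)\,C-CA^{\mathsf T}u\,m^{\mathsf T}-\beta\langle(u\cdot Ad)\,dd^{\mathsf T}\rangle,\\
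\nabla_u\xi&=(u\cdot r)\,I-A^{\mathsf T}u\,m^{\mathsf T}+P\nabla_um,\\
\sum_{\mu,i}v_i\frac{\partial r_\mu}{\partial A_{\mu i}}&=-(v\cdot m)\big(M-\operatorname{tr}ACA^{\mathsf T}\big)-r^{\mathsf T}ACv+\beta\langle|Ad|^2(v\cdot d)\rangle .
\end{aligned}\tag{A.2}
$$

We need two estimates.

*The susceptibility is bounded.* Put $\chi_N=\mathbb E\operatorname{tr}C/M$. Integrate $[r,Am]=O(1)$ by parts in $A$, using (A.2). Lemma 2(a) controls the cubic terms, and

$$
|r^{\mathsf T}ACm|\le|r||m|\,(\operatorname{tr}ACA^{\mathsf T})^{1/2}(\operatorname{tr}C)^{1/2}.
$$

With Lemma 2(c), this gives $(q_0-o(1))\chi_N\le O(1+\sqrt{\chi_N})$. Thus $\chi_N$ is bounded, and we may assume that $\chi_N\to\chi$.

*The response in specified directions is negligible.* If $u$ is a fixed linear combination of the vectors $y^s$ and $r^s$, then

$$
\mathbb E[u^{\mathsf T}ACA^{\mathsf T}u]=o(M^2). \tag{A.3}
$$

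It suffices to treat $u=y^s$ and $u=r^s$. For $s\ne0$, write $y=ty^s+\sqrt{1-t^2}\,\tilde y$, where $t=t_{0s}$ and $\tilde y$ is independent of $(y^s,A^s,A)$. Then

$$
\sqrt{1-t^2}\ \mathbb E[u^{\mathsf T}ACA^{\mathsf T}u]=\mathbb E[(\tilde y\cdot u)(u\cdot Am)]=O(M^{3/2}).
$$

The case $s=0$ follows by approximation, using Lemma 2(b) and (A.1). By stationarity, (A.3) holds with $A$ and $C$ taken at any time. Cauchy–Schwarz gives $\mathbb E|CA^{\mathsf T}u|=o(M^{3/2})$.

Now let $v_i=\phi((m_i^s,\xi_i^s)_s)$, where $\phi$ is $C^1$ with bounded gradient. Let $D_m^s$ and $D_\xi^s$ be the diagonal matrices of its partial derivatives, and set

$$
T^s=D_m^sC^s+D_\xi^s(I+P^sC^s),\qquad \Theta_s=\mathbb E\operatorname{tr}T^s/M .
$$

For $u=\sum_s(\lambda_sr^s+\lambda_s'y^s)$, integration by parts in $A^s$ gives

$$
[u,A^sv]=\sum_{s'}t_{ss'}\Big\{[u,r^{s'}]\,\Theta_{s'}-b\,\lambda_{s'}[v,m^{s'}]\Big\}+o(1). \tag{A.4}
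$$

Indeed, $\mathbb E[A^s_{\mu i}F]=M^{-1}\sum_{s'}t_{ss'}\mathbb E[\partial F/\partial A^{s'}_{\mu i}]$. The rank-one and cubic matrices in (A.2) have expected nuclear norm $o(M^2)$, by (A.3) and Lemma 2(a). The last two scalar terms of (A.2) are likewise $o(M^2)$ in mean absolute value. In the remaining terms, the inner products can be replaced by their means by Lemma 2(c), because the accompanying traces have mean absolute value $O(M)$.

We draw three consequences. First, $u=r^s$ gives

$$
[\xi^s,v]=\sum_{s'}t_{ss'}[r^s,r^{s'}]\,\Theta_{s'}+o(1). \tag{A.5}
$$

Second, take the matrix $A$ at time zero, $v=m$, and $u=y$ or $u=r^{-s}$. Use $Am=y-r$ and $[r^{-s},y]=e^{-s}b_N$. We obtain $1-b=b\chi$ and $e^{-s}b-q_s=q_s\chi-e^{-s}bQ_s$. With $\tau^2=1+Q_0$, these become

$$
b=\frac1{1+\chi},\qquad q_s=e^{-s}b^2(1+Q_s),\qquad q_0=b^2\tau^2. \tag{A.6}
$$

Third, suppose that all times other than zero are negative. Let $s$ be the latest of them, adding one if necessary, and write $y=ty^s+\sqrt{1-t^2}\,\tilde y$. Since $\partial v/\partial y=T^0A^{\mathsf T}$, integration by parts in $\tilde y$ gives

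$$
[\tilde y,Av]=\sqrt{1-t^2}\ \mathbb E\operatorname{tr}(AT^0A^{\mathsf T})/M .
$$

On the other hand, $\tilde y$ is independent of the earlier samples, and $[\tilde y,r]=\sqrt{1-t^2}\,b_N$. Thus (A.4) evaluates the same quantity as $\sqrt{1-t^2}\,b\,\Theta_0+o(1)$. Hence $\mathbb E\operatorname{tr}(PT^0)=o(M)$.

Put $\omega_i=(PC)_{ii}$ and $\zeta_i=(PCP)_{ii}\ge0$, so that $\omega_i^2\le C_{ii}\zeta_i$. The last identity reads

$$
\mathbb E\sum_i\Big\{\frac{\partial\phi}{\partial m^0}\,\omega_i+\frac{\partial\phi}{\partial\xi^0}\,(\zeta_i+P_{ii})\Big\}=o(M). \tag{A.7}
$$

### Stage 3: Gaussian cavity fields

We show that the terms $\omega_i$ drop out of (A.5) for the test functions that we need.

Let $G:\mathbb R\to[0,1]$ be continuous. Let $k=\xi$, or $k=\xi-\xi^{-s}$ with $s>0$. Take $\phi=\int_0^{k_i}G$ in (A.7). Since $P$ is bounded on $\Omega$,

$$
\mathbb E\sum_iG(k_i)\zeta_i\le O(1)\,\mathbb E\sum_iG(k_i)+o(M).
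$$

By Cauchy–Schwarz,

$$
\frac1M\mathbb E\sum_i\sqrt{G(k_i)}\,|\omega_i|\le O(1)\Big(\frac1M\mathbb E\sum_iG(k_i)\Big)^{1/2}+o(1), \tag{A.8}
$$

with a constant independent of $G$ and $s$.

Let $\sigma_R$ be smooth and odd, with $0\le\sigma_R'\le1$, with $\sigma_R=0$ on $[-R,R]$, and with $\sigma_R'=1$ outside $[-2R,2R]$. Equations (A.5) and (A.8), with Markov's inequality, give

$$
[\xi,\sigma_R(\xi)]=\frac{q_0}M\,\mathbb E\sum_i\sigma_R'(\xi_i)(1+\omega_i)+o(1)=O(1/R)+o(1).
$$

Thus $\xi_i^2$, with $i$ uniform, is uniformly integrable. Next, (A.5) gives

$$
\frac{q_0}M\,\mathbb E\sum_i\sigma_R'(m_i)\,C_{ii}=[\xi,\sigma_R(m)]+o(1).
$$

Only a fraction $O(R^{-2})$ of the $m_i$ exceed $R$ in modulus. By uniform integrability, the right side vanishes as $N\to\infty$ and then $R\to\infty$. Since $\mathbb E\sum_i\zeta_i=O(M)$, the same is true of $M^{-1}\mathbb E\sum_i\sigma_R'(m_i)|\omega_i|$.

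Let $w$ be a bounded $C^1$ function, with bounded gradient, of the variables at negative times. Apply (A.7) to $\phi=(m^0-\sigma_R(m^0))\,w$ and let $R\to\infty$. We conclude that

$$
\mathbb E\sum_iw_i\,\omega_i=o(M). \tag{A.9}
$$

Fix a rational $s>0$, and use a prime for time $-s$. Take $v_i=\psi(\xi_i,m_i',\xi_i')$ with $\psi\in C_c^\infty(\mathbb R^3)$. We claim that

$$
\mathbb E\sum_i\partial_1\psi(\xi_i,m_i',\xi_i')\,\omega_i=o(M).
$$

With $\xi_i$ replaced by $\xi_i^{-h}$, for $h>0$, this is (A.9). The cost of the replacement is bounded by (A.8) with $G(k)=\min(k^2,1)$. By Lemma 2(b) it vanishes as $h\to0$, which proves the claim. Hence $\Theta_0=M^{-1}\mathbb E\sum_i\partial_1\psi+o(1)$.

Put $c=e^{-s}q_s/q_0$, so that $|c|<1$. The two instances of (A.5) are

$$
[\xi,v]=q_0(\Theta_0+c\,\Theta_{-s})+o(1),\qquad [\xi',v]=q_0(c\,\Theta_0+\Theta_{-s})+o(1).
$$

Let $(X,Z,X',Z')$ have the limiting law of $(m_i/\tau,\ \xi_i/\sqrt{q_0},\ m_i'/\tau,\ \xi_i'/\sqrt{q_0})$. Eliminating $\Theta_{-s}$, we find for every test function that

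$$
\mathbb E[(Z-cZ')\,\psi(Z,X',Z')]=(1-c^2)\,\mathbb E\,\partial_1\psi(Z,X',Z').
$$

By Stein's characterization, $Z$ has conditional law $\mathcal N(cZ',1-c^2)$ given $(X',Z')$. The two pairs are exchangeable, so the same holds with their roles reversed. The law of $Z$ is stationary for this autoregression and is therefore standard normal.

### Stage 4: The de Almeida–Thouless inequality

We first verify (5). The sparsity bound follows from Lemma 2(d) and the portmanteau theorem. Fatou's lemma gives $\mathbb EX^2\le\alpha Q_0/\tau^2=\alpha(1-\tau^{-2})$. Equation (A.5) gives $[\xi,m]\to q_0\chi$, and $m_i\xi_i$ is uniformly integrable. Hence $\mathbb E[XZ]=\alpha b\chi=\alpha(1-b)$.

Write $\Delta$ for the difference between primed and unprimed quantities. By Lemma 2(b), $c\to1$ as $s\to0$. By (A.6), $(1+Q_s)/\tau^2=e^{2s}c$. For small $s$, Fatou's lemma therefore gives

$$
\mathbb E(\Delta X)^2\le2\alpha\,\frac{Q_0-Q_s}{\tau^2}=2\alpha(1-e^{2s}c)\le2\alpha(1-c). \tag{A.10}
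$$

For $\varphi$ as in (6), exchangeability and Taylor's formula yield

$$
2(1-c)\,\mathbb E[Z\varphi]=\mathbb E[\Delta Z\,\Delta\varphi]=\mathbb E[\varphi_z(\Delta Z)^2]+\mathbb E[\varphi_x\,\Delta X\,\Delta Z]+O\big((1-c)^{5/4}\big).
$$

Here the Taylor remainder is $O((|\Delta X|+|\Delta Z|)^{3/2})$. We bounded its contribution by Hölder's inequality, using (A.10) and $\mathbb E(\Delta Z)^4=O((1-c)^2)$.

We also have $\mathbb E[(\Delta Z)^2\mid X,Z]=1-c^2+(1-c)^2Z^2$. Divide by $2(1-c)$ and let $s\to0$, noting that the law of $(X,Z)$ does not depend on $s$. The first term on the right tends to $\mathbb E\varphi_z$. By Cauchy–Schwarz and (A.10), the upper limit of the second is at most $\sqrt{\alpha\,\mathbb E\varphi_x^2}$. This proves (6). ∎

## Appendix B. Derivation of Proposition 2

In this appendix, superscripts are iteration numbers. The terms $o(\cdot)$ are in probability, at fixed $n$. We use two published results.

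**State evolution** [19, 21]. For (13), the empirical law of $(z_i^0,\dots,z_i^{n+1})$ converges in probability, in quadratic Wasserstein distance, to the law of a centred Gaussian vector $(Z^0,\dots,Z^{n+1})$. The component $Z^0$ is independent of the others, and

$$
\mathbb E[Z^{k+1}Z^{l+1}]=\Gamma_{kl}:=1+\alpha^{-1}\mathbb E[\eta(Z^k)\eta(Z^l)].
$$

Moreover, $r^k\cdot r^l/M\to\Gamma_{kl}$ and $y\cdot r^k/M\to1$.

**Gordon's inequality** [22, 23]. Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. Let $x$ and $u$ range over compact sets, and let $w(x)$ and $\psi(x,u)$ be continuous. For every real $c$,

$$
\mathbb P\Big(\min_x\max_u\{u^{\mathsf T}Gw+\psi\}<c\Big)\le2\,\mathbb P\Big(\min_x\max_u\{|w|\,h\cdot u-|u|\,g\cdot w+\psi\}\le c\Big).
$$

### Stage 1: Energy of the AMP iterates

For standard normals $Z,Z_c$ with correlation $c$, put

$$
\Psi(c)=\tau^{-2}+\alpha^{-1}\mathbb E[f(Z)f(Z_c)].
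$$

Then $\Psi(1)=1$, $\Psi(c)<1$ for $c<1$, and $0\le\Psi'\le\Lambda$. As in [24], induction gives $\Gamma_{kk}=\tau^2$ and $\Gamma_{kl}=\tau^2\gamma_{\min(k,l)}$ for $k\ne l$, where $\gamma_0=\Psi(0)$ and $\gamma_{k+1}=\Psi(\gamma_k)$.

The sequence $\gamma_k$ is positive and nondecreasing, with $0<1-\gamma_k\le\Lambda^k$. The matrix $\Gamma/\tau^2$ is the sum of the positive semidefinite matrix $(\gamma_{\min(k,l)})$ and $\operatorname{diag}(1-\gamma_k)$. Hence $\Gamma$ is positive definite.

Since $y-Ax^n=r^n-Br^{n-1}$, letting $N\to\infty$ and then $n\to\infty$ gives

$$
\frac{|y-Ax^n|^2}M\to b^2\tau^2,\qquad \frac{H(x^n)}M\to F:=\frac{b^2\tau^2}2+\frac1\alpha\,\mathbb E\,j(\tau f(Z)). \tag{B.1}
$$

Thus $\min H\le MF+o(M)$.

Because $j\ge0$ and the radial term is coercive, a minimizer exists. W.h.p., all points with $H(x)\le H(0)+M$ lie in a ball $|x|^2\le KM$ with $K$ fixed. This proves (R1). All estimates below are uniform on this ball.

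### Stage 2: Conditional lower bound

Put $\bar A=[\,y/\sqrt M,\ -A\,]$, $\bar x=(\sqrt M,x)$ and $\tau_x=|\bar x|/\sqrt M$. The matrix $\bar A$ has i.i.d. $\mathcal N(0,1/M)$ entries, and $\bar A\bar x=y-Ax$. Moreover,

$$
\bar A\bar x^k=r^k-Br^{k-1},\qquad \bar A^{\mathsf T}r^k=\bar x^k-(0,z^{k+1})+o(\sqrt M). \tag{B.2}
$$

Condition on $z^0$ and on the products in (B.2) for $k\le n$. Write $\bar x=\sum_{k\le n}a_k\bar x^k+w$, with $w$ orthogonal to the $\bar x^k$. The coefficients $a_k$ are bounded at fixed $n$, because $\Gamma$ is positive definite.

Let $\Pi$ be the projection onto the span of $r^0,\dots,r^n$. Each product in (B.2) is taken with a vector determined by $z^0$ and the earlier products. The unobserved block of $\bar A$ therefore keeps its Gaussian law. Since $(I-\Pi)\bar A\bar x^k=0$, conditionally and jointly in $x$,

$$
|y-Ax|^2\overset{d}{=}|\Pi\bar A\bar x|^2+|Gw|^2/M,
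$$

where $G$ is a standard Gaussian matrix with $M-n-1$ rows.

Let $c_k(x)$ be the cosine of the angle between $\bar x$ and $\bar x^k$. The function

$$
\Delta_n(x)=|\tau_x-\tau|+\max_{k<n}|c_{k+1}(x)-\Psi(c_k(x))|
$$

is determined by the conditioning. We claim that, for a constant $c_*>0$ independent of $n$,

$$
\min_x\big\{H(x)/M-c_*\Delta_n(x)^2\big\}\ge F-o(1). \tag{B.3}
$$

Put $\lambda=b\tau/\tau_x$, and use $\frac12|v|^2\ge u\cdot v-\frac12|u|^2$ for both squared norms. For $v=\Pi\bar A\bar x$, take $u=\lambda\sum_ka_kr^k$ and apply (B.2). For $v=Gw/\sqrt M$, maximize over $|u|\le\tau\sqrt M$ and apply Gordon's inequality. In the comparison problem take $u=\lambda|w|h/|h|$.

Discarding the first coordinate of $g$, we have $g\cdot w=g\cdot x+o(M)$. It therefore suffices to prove (B.3) with $H$ replaced by

$$
\tilde H(x)=M\Big(b\tau\tau_x-\frac{b^2\tau^2}2\Big)-b\,z_x\cdot x+J(x),\qquad
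z_x=\frac\tau{\tau_x}\Big(\sum_ka_kz^{k+1}+\frac{|w|}{\sqrt M}\,g\Big).
$$

By state evolution, the coordinates of $(z_x,z^{k+1})$ have an asymptotically Gaussian empirical law, with variances $\tau^2$ and correlation $c_k(x)$. This is uniform in $x$, because $z_x$ depends on finitely many bounded coefficients.

The function $\frac b2x^2-bzx+j(x)$ is strongly convex with modulus $b/\operatorname{Lip}(f)$, and its minimizer is $\eta(z)$. Add and subtract $\frac b2|x|^2=\frac b2M(\tau_x^2-1)$ in $\tilde H$. The sum of the coordinatewise minima, divided by $M$, tends to

$$
\tfrac12b\tau^2S-b\tau^2B+\alpha^{-1}\mathbb E\,j(\tau f(Z)).
$$

Using (2), we obtain

$$
\frac{\tilde H(x)}M\ge F+\frac{b}{2\operatorname{Lip}(f)}\,\frac{|x-\eta(z_x)|^2}M+\Big(1-\frac b2\Big)(\tau_x-\tau)^2-o(1). \tag{B.4}
$$

Finally,

$$
\tau\tau_x\,c_{k+1}(x)=1+\frac{x\cdot\eta(z^{k+1})}M+o(1)=\tau^2\Psi(c_k(x))+O\Big(\frac{|x-\eta(z_x)|}{\sqrt M}\Big)+o(1),
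$$

with a constant independent of $k$ and $n$. Together with (B.4), this proves (B.3).

### Stage 3: Uniqueness and sparsity

Suppose that $H(x)\le\min H+\varepsilon M$, with $\varepsilon\le1$. By (B.1) and (B.3), $\Delta_n(x)\le\sqrt{\varepsilon/c_*}+o(1)$. Since $1-\Psi(c)\le\Lambda(1-c)$, iteration gives

$$
1-c_n(x)\le2\Lambda^n+\frac{\Delta_n(x)}{1-\Lambda}.
$$

Therefore

$$
\frac{|x-x^n|^2}M=(\tau_x-\tau)^2+2\tau\tau_x(1-c_n(x))+o(1)\le O\big(\Lambda^n+\sqrt\varepsilon\big)+o(1).
$$

The constant is independent of $n$ and $\varepsilon$. Taking $n$ large and $\varepsilon$ small proves (R2). Taking $\varepsilon=0$ proves the convergence of AMP and shows that $\tau_{\hat x}\to\tau$. The limiting error then follows from (B.1).

It remains to count the nonzero components. Closeness to $x^n$ for all large $n$ gives $|\hat x|_0/N\ge\rho-o(1)$. For the reverse inequality, put

$$
\hat z=\hat x+b^{-1}\Big\{A^{\mathsf T}(y-A\hat x)-2\big(1-\tau/\tau_{\hat x}\big)\hat x\Big\}.
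$$

Wherever $\hat x_i\ne0$, stationarity of $H$ gives $\hat z_i=\hat x_i+j'(\hat x_i)/b$, and hence $|\hat z_i|>\tau\theta$. The identity

$$
y-A\hat x-br^n=A(x^n-\hat x)+B(r^n-r^{n-1})
$$

shows that $|\hat z-z^{n+1}|^2/M\le O(\Lambda^n)+o(1)$. The empirical law of $\hat z$ thus converges to $\mathcal N(0,\tau^2)$. Consequently $|\hat x|_0/N\le\mathbb P(|Z|>\theta)+o(1)=\rho+o(1)$. ∎

## References

[1] A. Sakata and Y. Xu, Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis, *J. Stat. Mech.* (2018); arXiv:1711.02795.

[2] R. Tibshirani, Regression shrinkage and selection via the lasso, *J. R. Stat. Soc. B* 58 (1996).

[3] J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, *J. Amer. Statist. Assoc.* 96 (2001).

[4] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, *Ann. Statist.* 38 (2010).

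[5] J. R. L. de Almeida and D. J. Thouless, Stability of the Sherrington–Kirkpatrick solution of a spin glass model, *J. Phys. A* 11 (1978).

[6] Y. Nakanishi-Ohno, T. Obuchi, M. Okada and Y. Kabashima, Sparse approximation based on a random overcomplete basis, *J. Stat. Mech.* (2016); arXiv:1510.02189.

[7] D. Donoho, I. Johnstone and A. Montanari, Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising, *IEEE Trans. Inform. Theory* 59 (2013).

[8] H. Liu and R. F. Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, arXiv:1804.08841.

[9] M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, *Ann. Statist.* 50 (2022).

[10] B. Tan, A. Yang and C. Rush, Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs, arXiv:2608.07432.

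[11] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula, arXiv:2502.20003.

[12] A. Montanari and B. Saeed, Topological trivialization in non-convex empirical risk minimization, arXiv:2602.14969.

[13] D. Aldous, The ζ(2) limit in the random assignment problem, *Random Structures Algorithms* 18 (2001).

[14] S. Chatterjee, *Superconcentration and Related Topics*, Springer (2014).

[15] F. L. Toninelli, About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model, *Europhys. Lett.* 60 (2002).

[16] S. Chatterjee, Spin glasses and Stein's method, *Probab. Theory Related Fields* 148 (2010).

[17] C. Stein, *Approximate Computation of Expectations*, IMS (1986).

[18] M. Celentano, Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, *Ann. Probab.* 52 (2024).

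[19] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inform. Theory* 57 (2011).

[20] M. Bayati and A. Montanari, The LASSO risk for Gaussian matrices, *IEEE Trans. Inform. Theory* 58 (2012).

[21] R. Berthier, A. Montanari and P.-M. Nguyen, State evolution for approximate message passing with non-separable functions, *Inf. Inference* 9 (2020).

[22] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* 1317 (1988).

[23] C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, *Proc. COLT* (2015).

[24] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.* 325 (2014).
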